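# Periodic homogenization of vectorial supremal functionals: the class of limits on convex domains, and a smooth example with no limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the functionals $F_\varepsilon(u)=\operatorname{ess\,sup}_{\Omega} f(x/\varepsilon,Du)$, where $u:\Omega\subset\mathbb R^n\to\mathbb R^N$, $n,N\ge2$, and $f$ is periodic in its first variable. For $\Omega$ bounded and convex, and $f$ with linear growth from above and below, we determine all possible Γ-limits as $\varepsilon\to0$. They are the lower semicontinuous functionals with linear growth from above and below which are unaffected by additive constants and do not increase under blow-up. We also construct a smooth, strongly polyconvex $f$ with quadratic growth for which, on every bounded open set, the Γ-limit does not exist.

## 1 Introduction

Supremal functionals describe problems, such as dielectric breakdown or plastic yield, in which a body is judged by its worst point. For a composite body one would like to know the effective functional. Briani and Prinari [7] used a level convex duality to compute the Γ-limit of supremal functionals without derivatives, and hence of those depending on $u'$ in one variable. They left open the representation of Γ-limits for functionals of the gradient of a map $u:\Omega\subset\mathbb R^n\to\mathbb R^N$.

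This paper treats the periodic case of their problem,
$$F_\varepsilon(u):=\operatorname*{ess\,sup}_{x\in\Omega} f\Big(\frac x\varepsilon,Du(x)\Big),\qquad u\in W^{1,\infty}(\Omega,\mathbb R^N),\quad n,N\ge2. \tag{1.1}$$
Γ-limits are taken with respect to uniform convergence, without boundary conditions.

For scalar $u$, Briani, Garroni and Prinari [6] proved, under suitable assumptions on $f$, that the limit exists, is supremal and is given by a cell formula. Without periodicity, the limits of scalar 1-homogeneous supremal functionals are the difference quotients of geodesic distances [13]. For vector valued $u$, D'Elia, Eleuteri and Zappale [12] obtained a supremal limit when the sublevel sets of $f(x,\cdot)$ are convex and satisfy some technical conditions. For general $f$ they proposed a supremal candidate by $L^p$ approximation. Since periodic integrals with standard growth homogenize without any convexity [4, 14], one might expect the same of (1.1).

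We show that this is false, and we find the representation that holds instead. Put $u_{x,r}(y):=u(x+ry)/r$. Let $\Omega$ be bounded and convex, and let $f$ have linear growth from above and below. A Γ-limit $F$ of (1.1) as $\varepsilon\to0$ is then lower semicontinuous, has the same kind of growth, and satisfies
$$F(u_{x,r}+b)\le F(u)\qquad\text{whenever } x+r\Omega\subset\Omega,\ r>0,\ b\in\mathbb R^N. \tag{1.2}$$
Our first main result (Theorem 3.1) says that *these three conditions are also sufficient*. One can even choose a Carathéodory $f$ for which every $F_\varepsilon$ is lower semicontinuous. In particular, the effective energy of affine maps can be any lower semicontinuous function with this growth.

Our second main result (Theorem 4.1) says that *the limit need not exist*, even for a smooth, strongly polyconvex $f$ with quadratic growth. In our example the behavior of $F_\varepsilon$ depends on the fractional part of $\log_2\varepsilon$, and no limit along a sequence is supremal. Both properties persist under uniformly small perturbations of $f$.

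The proofs make the cells of the composite behave like Wang tiles. The rigidity we need is of the kind studied by Ball and James [1] and Šverák [17]. To act at all scales with finitely many tiles we use a variant of Robinson's hierarchy [16], which we prove in full. Two results in other settings are close in spirit. Camar-Eddine and Seppecher [8] determined the closure of the linear elasticity functionals, using arbitrary sequences of materials with unbounded contrast; here there is a single periodic material. Chazottes and Hochman [10] used hierarchical subshifts to obtain Gibbs states with no limit at zero temperature.

Section 2 contains the constructions with tiles. In Section 3 we prove the representation theorem and an approximate version for smooth supremands. Examples and counterexamples are in Section 4. We do not characterize the limits which come from *continuous* supremands; they form a strictly smaller class (see the Example in Section 4).

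## 2 Tiles: rigidity and hierarchy

We first show how a polyconvex supremand can enforce matching rules between neighboring cells. We then build matching rules which carry information at every dyadic scale.

**Notation.** Throughout, $n,N\ge2$, maps take values in $\mathbb R^N$, and vectors and matrices carry the Euclidean norm. We put $Q=[0,1]^n$, $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, $\mathbf e=(1,0,\dots,0)\in\mathbb R^N$ and $\operatorname{osc}_Eu=\operatorname{diam}u(E)$. A *cell* is a cube $z+Q$ with $z\in\mathbb Z^n$. *Periodic* means $\mathbb Z^n$-periodic in $x$.

Along a sequence $\varepsilon\to0$ we set
$$F'(u)=\inf\{\liminf F_\varepsilon(u_\varepsilon):u_\varepsilon\to u\text{ uniformly}\},$$
and we define $F''$ in the same way with $\limsup$. We write $F=\Gamma\text{-}\lim_{\varepsilon\to0}F_\varepsilon$ if $F'=F''=F$ along every sequence (see [11]).

For $\xi\in\mathbb R^{N\times n}$ let $\det'\xi=\xi_{11}\xi_{22}-\xi_{12}\xi_{21}$ and $\hat\xi=(\xi,\det'\xi)$. For a set $K$ of matrices, $\operatorname{co}\hat K$ is the convex hull of $\{\hat\xi:\xi\in K\}$.

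**Definition 2.1** *Let $f(x,\xi)=g(x,\hat\xi)$, with $g$ Borel in $x$ and continuous in its second variable. We call $f$* polyconvex *if $g(x,\cdot)$ is convex, and* polyquasiconvex *if $g(x,\cdot)$ has convex sublevel sets.*

These are special cases of the usual notions [2]. In both cases $F_\varepsilon$ is sequentially weakly\* lower semicontinuous, by the weak\* continuity of $\det'Du$ and Mazur's lemma.

We now fix an auxiliary map $w$. Let $\mathcal A$ be the set of vertices of $Q$ and centers of its $(n-1)$-dimensional faces, and let $\zeta(x)=x_1+ix_2$. Let $q$ be a complex polynomial whose zeros are simple and are the points of $\zeta(\mathcal A)$. For $x_0\in\operatorname{int}Q$, let $S$ be the union of the segments $[x_0,a]$, $a\in\mathcal A$. If $\zeta(x_0)$ avoids finitely many lines, then $q'\circ\zeta\neq0$ on $S$. We fix such an $x_0$ and scale $q$ so that $|q'\circ\zeta|>1$ on $S$.

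Put $W=(\operatorname{Re}q\circ\zeta,\operatorname{Im}q\circ\zeta,0,\dots,0)$. Since $W=0$ on $\mathcal A$, for large $L_0$ the open set
$$B=\{x\in\operatorname{int}Q:\ |W(x)|<L_0\operatorname{dist}(x,\partial Q),\ |q'(\zeta(x))|>1\}$$
contains $S\setminus\mathcal A$. Let $w(x)$ be the projection of $W(x)$ onto the closed ball with center $0$ and radius $L_0\operatorname{dist}(x,\partial Q)$. Then $w$ is Lipschitz, $w=0$ on $\partial Q$, and $w=W$ on $B$. At each point of $\overline B$,
$$DW=\mu\,OJ,\qquad\mu\ge1, \tag{2.1}$$
where $O$ is a rotation of the first two coordinates of $\mathbb R^N$ and the only nonzero entries of $J$ are $J_{11}=J_{22}=1$.

Following the segments of $S$, we see that for $u$ Lipschitz on $Q$,
$$|Du|\le\sigma\ \text{ a.e. in a neighborhood of }S\setminus\mathcal A\quad\Longrightarrow\quad\operatorname{osc}_{\mathcal A}u\le2\sqrt n\,\sigma. \tag{2.2}$$

We shall use Nečas' inequality [15]: on the unit ball, $\|g-\bar g\|_{L^2}\le C(n)\|\nabla g\|_{H^{-1}}$, where $\bar g$ is the mean of $g$. If $Du=gJ+E$, then
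$$\partial_jg=\partial_1E_{1j}-\partial_jE_{11}\quad(j\ne1),\qquad\partial_1g=\partial_2E_{21}-\partial_1E_{22}.$$
By scaling there is therefore $C_1=C_1(n)\ge3$ such that, on every ball and with averaged $L^2$ norms,
$$Du=gJ+E\quad\Longrightarrow\quad\|g-\bar g\|\le C_1\|E\|. \tag{2.3}$$
We fix $\eta=1/(8C_1)$.

**Definition 2.2** *An* admissible family *is a family $v_s=sw+\phi_s$, indexed by a compact set $\Sigma\subset\mathbb R$, with $\phi_s\in C^1(Q)$ and $\|D\phi_s-D\phi_t\|_\infty\le\eta|s-t|$. For $\Sigma'\subset\Sigma$ and $x\in\overline B$ we set*
$$K_{\Sigma'}(x)=\{sDW(x)+D\phi_s(x):s\in\Sigma'\}.$$
*A Lipschitz map $u$ is* $\sigma$-close to $\Sigma'$ on $B'\subset B$ *if $\operatorname{dist}(Du(x),K_{\Sigma'}(x))\le\sigma$ a.e. in $B'$.*

The next two lemmas concern a given admissible family.

**Lemma 2.3** *Let $u$ be $\sigma$-close to $\Sigma$ on a connected open set $B'\subset B$. Suppose that $(a,b)\cap\Sigma=\emptyset$ and $b-a>4C_1\sigma$. Then $u$ is $\sigma$-close on $B'$ either to $\Sigma\cap(-\infty,a]$ or to $\Sigma\cap[b,\infty)$.*

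**Proof.** Choose a measurable $s:B'\to\Sigma$ with $|Du(x)-Dv_{s(x)}(x)|\le\sigma$ a.e. Let $\mathcal O_0\subset B'$ be a ball, with center $y$, on which $|DW-DW(y)|\le\eta$. Given a ball $\mathcal O\subset\mathcal O_0$, let $\bar s$ be the mean of $s$ on $\mathcal O$, and let $t$ be a point of $\Sigma$ nearest to $\bar s$. Then $|s-t|\le2|s-\bar s|$, and
$$D(u-v_t)=(s-t)DW(y)+E,\qquad|E|\le\sigma+2\eta|s-t|.$$
By (2.1) and (2.3), $\|s-\bar s\|\le C_1\sigma+\frac12\|s-\bar s\|$ on $\mathcal O$. Hence $\operatorname{dist}(\bar s,\Sigma)\le2C_1\sigma$, and so $\bar s\ne(a+b)/2$.

We conclude as in the theory of maps with small mean oscillation [5]. The mean $\bar s$ depends continuously on $\mathcal O$, so it stays on one side of $(a+b)/2$. By Lebesgue's theorem, either $s\le a$ a.e. in $\mathcal O_0$ or $s\ge b$ a.e. in $\mathcal O_0$. Since $B'$ is connected, the same alternative holds throughout $B'$. $\square$

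**Lemma 2.4** *Let $x\in\overline B$.*

(a) *If $K=K_\Sigma(x)$ and $\hat\xi\in\operatorname{co}\hat K$, then $\xi\in K_\Sigma(x)$.*

(b) *Suppose that $0<\rho\le\eta s$ and $\|D\phi_s\|_\infty\le\eta s$ for all $s\in\Sigma$. If $K=K_\Sigma(x)\cup\{|\cdot|\le\rho\}$ and $\hat\xi\in\operatorname{co}\hat K$, then $\xi\in K_\Sigma(x)\cup\{|\cdot|\le5\rho\}$.*

*In both cases, the distance of $\xi$ from the set in the conclusion tends to $0$ as $\operatorname{dist}(\hat\xi,\operatorname{co}\hat K)\to0$, uniformly in $x$.*

**Proof.** We adapt the determinant argument of [17]. Take two points of $K$, not both in the ball. Their difference $Z$ is a multiple of $DW(x)+E$ with $|E|\le2\eta<1/10$. By (2.1),
$$\det{}'(DW+E)\ge0.85\,\mu^2,\qquad|DW+E|^2\le2.3\,\mu^2,$$
so $\det'Z\ge|Z|^2/3$. For an arbitrary matrix, $\det'Z\ge-|Z|^2/2$.

Write $\hat\xi=\sum\theta_i\hat\xi_i$ as a convex combination with $\xi_i\in K$ and $\theta_i>0$. Since $\det'$ is quadratic, $\sum_{i,j}\theta_i\theta_j\det'(\xi_i-\xi_j)=0$. If $\theta$ is the total weight of the points in the ball, it follows that
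$$\sum_{i,j}\theta_i\theta_j|\xi_i-\xi_j|^2\le3\Big(\frac13+\frac12\Big)(2\rho)^2\theta^2=10\rho^2\theta^2.$$
If $\theta=0$, as in (a), all the $\xi_i$ equal $\xi$. Otherwise some $\xi_j$ in the ball satisfies $\sum_i\theta_i|\xi_i-\xi_j|^2\le10\rho^2$, which gives $|\xi|\le5\rho$. The last assertion follows by compactness, because $K$ depends continuously on $x\in\overline B$. $\square$

A function $h$ from a subset of $\mathbb Z^n$ to $\mathbb Z^N$ is *tame* if its increments along lattice edges belong to $\{-1,0,1\}^N$. We denote by $\tilde h$ the interpolation of $h$ which is affine in each variable on each cell. If the components of $U$ are 1-Lipschitz, then $h=\lfloor U\rfloor$, taken componentwise at lattice points, is tame and
$$|\tilde h-U|\le C_0:=\sqrt N(1+\sqrt n). \tag{2.4}$$
Let $P$ be the finite set of *profiles*: the maps $\tilde h$ on $Q$ with $h$ tame and $h(0)=0$.

Fix a smooth function $\psi$ supported in $\{|x|<1/4\}$ with $\psi(0)=1$. Let $\psi_i^-$ and $\psi_i^+$ be its translates to the centers of the faces $\{x_i=0\}$ and $\{x_i=1\}$. For $p\in P$ and real numbers $\kappa=(\kappa_i^\pm)$, put
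$$\phi[p,\kappa]=p+\sum_i(\kappa_i^-\psi_i^-+\kappa_i^+\psi_i^+)\,\mathbf e .$$
The *color* of a continuous map $u$ on a face is the value of $u^1$ at its center minus the mean of $u^1$ at its vertices. Thus the colors of $sw+\phi[p,\kappa]$ are the numbers $\kappa_i^\pm$.

**Remark 2.5** Let $h$ be tame on the vertices of a set of cells, and put $p_z=\tilde h(z+\cdot)-h(z)$. Suppose that $\kappa_i^+(z)=\kappa_i^-(z+e_i)$ for adjacent cells. Then, for any numbers $s_z$, the maps $h(z)+(s_zw+\phi[p_z,\kappa(z)])(\cdot-z)$ join into a continuous map.

A *set of tiles* is a finite set $T$ whose elements $a$ have integer colors $\kappa_i^\pm(a)$. A *tiling* of $E\subset\mathbb Z^n$ is a map $a:E\to T$ such that $\kappa_i^+(a(z))=\kappa_i^-(a(z+e_i))$ whenever $z,z+e_i\in E$. Tilings will be enforced by supremands of the following kind.

**(Hs)** $f\in C^\infty(\mathbb R^n\times\mathbb R^{N\times n})$ is periodic, and there is $c>0$ such that $f(x,\xi)-c|\xi|^2$ is polyconvex and
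$$c(1+|\xi|^2)\le f(x,\xi)\le c^{-1}(1+|\xi|^2).$$

**Proposition 2.6** *Let $T$ be a set of tiles, with a profile $p_a$ for each $a\in T$, and let $0<\vartheta<1/2$. There are numbers $s_a$ and a function $f$ satisfying* **(Hs)** *with the following properties.*

(a) *The maps $v_a=s_aw+\phi[p_a,\kappa(a)]$ satisfy $f(x,Dv_a)\le1$ a.e. in $Q$.*

(b) *If $U$ is Lipschitz and $f(x,DU)\le2$ a.e. in $E+Q$, then there is a tiling $a$ of $E$ with*
$$|U(z+e_i)-U(z)-p_{a(z)}(e_i)|\le\vartheta\qquad(z\in E,\ 1\le i\le n).$$
*The tile $a(z)$ depends only on the restriction of $DU(z+\cdot)$ to $Q$.*

**Proof.** Take for the $s_a$ distinct multiples of a large integer. Then the $v_a$ form an admissible family, with $\Sigma=\{s_a\}$. Let $R=\max_a\|Dv_a\|_\infty$. Fix a small $\sigma<1/(4C_1)$ with $2(\sqrt n+2R+1)\sigma\le\vartheta$. Remove from each segment of $S$ a piece of length $\sigma$ at its end in $\mathcal A$, and let $B'\Subset B$ be a connected open neighborhood of what remains. Take $0\le\chi\in C_c(B)$ with $\chi=1$ on $B'$, and extend periodically
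$$f_0(x,\xi)=\chi(x)\operatorname{dist}\big(\hat\xi,\operatorname{co}\hat K_\Sigma(x)\big)+\big((|\xi|-R)^+\big)^2.$$
This is a standard way to produce polyconvex functions; compare [9, §2.3]. The function $f_0$ is continuous and $f_0(x,Dv_a)=0$ a.e.

By Lemma 2.4 there is $\sigma'\in(0,1)$ such that, if $f_0(x,Du)\le\sigma'$ a.e. in $Q$, then $|Du|\le R+1$ and $u$ is $\sigma$-close to $\Sigma$ on $B'$. By Lemma 2.3, $u$ is then $\sigma$-close to a single $s_a$. Following the segments of $S$, we obtain $\operatorname{osc}_{\mathcal A}(u-v_a)\le\vartheta$. Apply this to $U$ in each cell. Adjacent tiles match, because their colors are integers within $\vartheta$ of the color of $U$ on the common face. So (b) holds under the assumption $f_0(x,DU)\le\sigma'$.

Finally put $f=(3/\sigma')f_0*\varrho+c(1+|\xi|^2)$, where $\varrho$ is an even mollifier in $(x,\xi)$. Convolution preserves polyconvexity, since $\widehat{\xi-\xi'}$ is an affine function of $\hat\xi$. By Jensen's inequality, $f\le2$ implies $|\xi|\le R+1$. On this set $|f-3f_0/\sigma'|\le1$, provided $c$ and the support of $\varrho$ are small. Hence $f_0=0$ implies $f\le1$, and $f\le2$ implies $f_0\le\sigma'$. $\square$

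We turn to the hierarchy. Let $\mathcal D^*\subset\mathcal D$ be finite sets, and let $\to_1,\dots,\to_n$ and $\nearrow$ be binary relations on $\mathcal D$. A *pyramid* on sets $E_k\subset\mathbb Z^n$, $k\ge0$, is a sequence of maps $d_k:E_k\to\mathcal D$ such that
$$d_k(z)\to_id_k(z+e_i),\qquad d_k(2z)\nearrow d_{k+1}(z)$$
whenever both sides are defined.

**Proposition 2.7** *There are a set of tiles $T$ and a map $d:T\to\mathcal D$ with the following properties.*

(a) *Let $E\subset\{1,2,\dots\}^n$, and let $(d_k)$ be a pyramid with $E_k=\mathbb Z^n$ for all $k$. Suppose that $d_k(z)\in\mathcal D^*$ whenever $2^k(z+\frac12\mathbf 1)\in E+Q$. Then $E$ has a tiling $a$ with $d(a(z))=d_0(z)$.*

(b) *Let $a$ be a tiling of $E$, where $E+Q$ is a cube. Then there are $o\in\mathbb Z^n$ and a pyramid with values in $\mathcal D^*$ on the sets*
$$E_k=\{z\in\mathbb Z^n:\ o+2^k(z+[-1,2]^n)\subset E+Q\}$$
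*such that $d_0(z)=d(a(o+z))$ on $E_0$.*

**Proof.** *The rules.* Each site $y\in\mathbb Z^n$ carries signs $\pi_i(y)\in\{\pm1\}$ and data $\Delta_i(y)\in\mathcal D$, for $1\le i\le n$. For each ordered pair $i\neq j$, every lattice edge parallel to $e_i$ carries an *$ij$-arrow*, that is, an orientation and a sign. The arrow is recorded at both ends of the edge. We impose the following rules, for all $i\ne j$.

(R1) $\pi_i(y+e_j)=\pi_i(y)$.

(R2) Each site $y$ is of one of three types:

- an *$ij$-source*: its two $ij$-arrows leave $y$ and have sign $\pi_i(y)$;
- an *$ij$-sink*: they enter $y$ and have opposite signs;
- *$ij$-neutral*: they have the same orientation and the same sign.

A site is an $ij$-source if and only if it is a $ji$-source. It is an $ij$-sink if and only if it is $ji$-neutral. If $y_i$ and $y_j$ are odd, $y$ is an $ij$-source.

(R3) Call an $ij$-sink $y$ *active* if the $ij$-arrow on $[y-e_i,y]$ has sign $+1$. At such a site the $ji$-arrows are oriented as $-\pi_j(y)e_j$.

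(R4) If $y$ is an $ij$-sink, then $\Delta_j(y)\to_i\Delta_j(y+e_i)$. Otherwise $\Delta_j(y)=\Delta_j(y+e_i)$.

(R5) If $y$ is a source for all pairs, then $\Delta_1(y)=\dots=\Delta_n(y)\in\mathcal D^*$.

(R6) If $y$ is an active $12$-sink, is a $2j$-source for all $j\ge3$, and has $\pi_j(y)=1$ for all $j\ge2$, then $\Delta_2(y)\nearrow\Delta_1(y)$.

A tile is a configuration on $\{0,1,2\}^n$ which obeys the rules. Its colors are its restrictions to the faces, numbered in the same way on opposite faces. We put $d(a)=\Delta_1(\mathbf 1)$. When $E+Q$ is a cube, a tiling of $E$ is the same thing as a configuration obeying the rules on $\mathcal C=2(E+Q)\cap\mathbb Z^n$.

*Proof of* (a). For $t=2^k(2l+1)$ put $\nu(t)=k$ and $\pi(t)=(-1)^l$, and let $\nu(0)=\infty$. Of the two numbers $t\pm2^k$, the one with $\nu=k+1$ is $t+2^k\pi(t)$.

We define the *standard configuration* as follows. Put $\pi_i(y)=\pi(y_i)$. On a line parallel to $e_i$ with $\nu(y_j)=k$, each $ij$-arrow points away from the nearest site whose $i$-th coordinate $t$ has $\nu(t)=k$, and it has sign $\pi(t)$. Finally put
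$$\Delta_j(y)=d_k(z),\qquad\text{where }k=\nu(y_j)\text{ and }z_i=\lceil y_i/2^{k+1}\rceil-1\text{ for all }i.$$

A site is then an $ij$-source, an $ij$-sink or $ij$-neutral according as $\nu(y_i)$ is equal to, greater than or less than $\nu(y_j)$. A sink is active exactly when $\nu(y_i)=\nu(y_j)+1$. This gives (R1)–(R4). The sites in (R5) are the points $2^k(2z+\mathbf 1)$, where all the data equal $d_k(z)$. The sites in (R6) are the points
$$y^*=\big(2^{k+1}(2z_1+1),\,2^k(4z_2+1),\dots,2^k(4z_n+1)\big), \tag{2.5}$$
where $\Delta_2=d_k(2z)$ and $\Delta_1=d_{k+1}(z)$. So all the rules hold on $2(E+Q)\cap\mathbb Z^n$, and the blocks $2z+\{0,1,2\}^n$ give the tiling.

*Proof of* (b). Let $\mathcal C(r)$ be the set of sites of $\mathcal C$ at distance at least $r$ from the boundary of the cube. We claim that, after moving the origin to a suitable point $2o$, the following holds for every $k$.

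$(I_k)$ If $y\in\mathcal C(3\cdot2^k)$ and $\nu(y_j)=k\le\nu(y_i)$, then $\pi_j(y)$ and the two $ij$-arrows at $y$ are given by the standard formulas.

By (R2), the type of such a site is standard for both $ij$ and $ji$. Note that $(I_k)$ is unaffected by moving the origin by an element of $2^{k+2}\mathbb Z^n$. Assume $(I_l)$ for all $l<k$.

Let $y\in\mathcal C(2^{k+1})$ with $\nu(y_i)=\nu(y_j)=k$. We show that $y$ is an $ij$-source. For $k=0$ this is in (R2). For $k\ge1$, the sites $y\pm2^{k-1}e_j$ are active $ij$-sinks with $\pi_j=\mp1$, by $(I_{k-1})$. By (R3) their $ji$-arrows point away from $y$. The sites between them and $y$ are $ji$-neutral, by the inductive hypothesis. So both $ji$-arrows at $y$ leave $y$, and $y$ is a source.

Consider two such sources $y$ and $y+2^{k+1}e_i$. All the sites between them, except the midpoint, are $ij$-neutral. The midpoint must therefore be a sink, and the two values of $\pi_i$ are opposite. Since $\mathcal C$ is a cube, (R1) shows that in $\mathcal C(2^{k+1})$ the sign $\pi_i$ alternates along the progression $\{\nu(y_i)=k\}$. For each $i$, moving the origin by $2^{k+1}e_i$ if necessary makes these signs standard and preserves $(I_l)$ for $l<k$. The arrows then propagate from the sources to the midpoints, which proves $(I_k)$. For large $k$ the set $\mathcal C(3\cdot2^k)$ is empty, so the claim follows.

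In the new coordinates, $z\in E_k$ means that $2^k(2z+\mathbf 1)\in\mathcal C(3\cdot2^k)$. Let $d_k(z)\in\mathcal D^*$ be the common value of the data at this site, given by (R5). The segment to the next such site in direction $e_i$ contains exactly one $ij$-sink. Hence (R4) gives $d_k(z)\to_id_k(z+e_i)$.

Let $z\in E_{k+1}$. Rule (R6) applies at the site $y^*$ of (2.5). By (R4) and the claim, $\Delta_2$ is constant along the segment from $2^k(4z+\mathbf 1)$ to $y^*$. Likewise $\Delta_1$ is constant along any increasing lattice path from $y^*$ to $2^{k+1}(2z+\mathbf 1)$. Thus $d_k(2z)\nearrow d_{k+1}(z)$. $\square$

## 3 Representation results

We consider supremands and limit functionals satisfying the following hypotheses.

**(Hp)** $f:\mathbb R^n\times\mathbb R^{N\times n}\to\mathbb R$ is Borel and periodic, and for some $c>0$
$$c^{-1}|\xi|-c\le f(x,\xi)\le c(1+|\xi|).$$

**(HF)** $F:W^{1,\infty}(\Omega)\to\mathbb R$ is lower semicontinuous for uniform convergence, satisfies (1.2), and for some $c>0$
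$$c^{-1}\|Du\|_\infty-c\le F(u)\le c(1+\|Du\|_\infty).$$

The two constants need not be the same.

**Theorem 3.1** *Let $n,N\ge2$ and let $\Omega\subset\mathbb R^n$ be a nonempty bounded convex open set. For a functional $F$ on $W^{1,\infty}(\Omega)$ the following are equivalent:*

(i) *$F=\Gamma\text{-}\lim_{\varepsilon\to0}F_\varepsilon$ for some $f$ satisfying* **(Hp)**;

(ii) *the same holds with $f$ Carathéodory and polyquasiconvex;*

(iii) *$F$ satisfies* **(HF)**.

The idea is to let every cell store a discretization of the whole map $u$. This requires a coding lemma. Let $X$ be the compact, totally disconnected space of all $\omega:\mathbb Z^n\to P\cup\{*\}$; the symbol $*$ marks an unused cell. Put $\tau_z\omega=\omega(z+\cdot)$ and $X_0=\{\omega:\omega(0)\ne*\}$.

**Lemma 3.2** *There are $s_0\ge1$ and continuous injective maps $\iota:X\to[1,2]$ and $s:X\to[s_0,2s_0]$ with the following property. For $\omega\in X_0$ let $\phi_\omega=\phi[\omega(0),\kappa]$, where $\kappa_i^-=\iota(\omega)$ and $\kappa_i^+=\iota(\tau_{e_i}\omega)$. Then*
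$$\|D\phi_\omega-D\phi_{\omega'}\|_\infty\le\eta|s(\omega)-s(\omega')|,\qquad\|D\phi_\omega\|_\infty\le\eta s_0/4 .$$

**Proof.** Identify $P\cup\{*\}$ with $\{0,\dots,b-1\}$ and enumerate $\mathbb Z^n$ as $z_1=0,z_2,\dots$ Choose $m_1<m_2<\dots$ so that $z_j$ and all the $z_j+e_i$ are among $z_1,\dots,z_{m_j}$. Put
$$s(\omega)=s_0\Big(1+\sum_j\omega(z_j)(2b)^{-j}\Big),\qquad\iota(\omega)=1+\sum_j\omega(z_j)(2b)^{-m_j}.$$
Both maps are continuous and injective. Suppose that $\omega$ and $\omega'$ first differ at $z_l$. Then $|s(\omega)-s(\omega')|\ge\frac12s_0(2b)^{-l}$. On the other hand, corresponding colors differ by at most $(2b)^{1-l}$, and the profiles agree unless $l=1$. It is enough to take $s_0$ large. $\square$

**Proof of Theorem 3.1.** Clearly (ii) implies (i).

Assume (i). A Γ-limit is lower semicontinuous, and the growth bounds pass to the limit. Suppose that $x+r\overline\Omega\subset\Omega$. Take a recovery sequence $u_\varepsilon\to u$ and points $x_\varepsilon\in\varepsilon\mathbb Z^n$ with $x_\varepsilon\to x$. By periodicity,
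$$F_{\varepsilon/r}\big((u_\varepsilon)_{x_\varepsilon,r}+b\big)\le F_\varepsilon(u_\varepsilon),$$
and (1.2) follows. If only $x+r\Omega\subset\Omega$, shrink this set towards one of its points and use lower semicontinuity. So (iii) holds.

Now assume (iii). After an increasing affine change of the values of $F$, we may suppose that
$$1+\|Du\|_\infty\le F(u)\le c(1+\|Du\|_\infty).$$
For a *copy* $A=x+r\Omega$ of $\Omega$ and $U\in W^{1,\infty}(A)$, put $F(U,A)=F(U_{x,r})$. By (1.2), this quantity increases with $A$ and is unchanged when a constant is added to $U$.

*Step 1: the supremand.* Put $v_\omega=s(\omega)w+\phi_\omega$ for $\omega\in X_0$, and let $R\ge1$ bound all the $|Dv_\omega|$. Fix
$$\Lambda>(24C_1+12\sqrt n)R,\qquad M=c(1+12nR). \tag{3.1}$$
If $k'<k$, then $\Lambda^ks(\omega)-\Lambda^{k'}s(\omega')\ge\Lambda^ks_0/2$. So, by Lemma 3.2, the maps $\Lambda^kv_\omega$, with $k$ in any finite range, form together with the zero map an admissible family. Its parameters are $\Lambda^ks(\omega)$ and $0$.

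Let $A$ be a copy of $\Omega$. We call $H\in W^{1,\infty}(A)$ a *height* of $\omega\in X$ on $A$ if, for every cell $z+Q$ meeting $A$, we have $\omega(z)\ne*$ and $H-\omega(z)(\cdot-z)$ is constant on $A\cap(z+Q)$. A height is unique up to a constant. For $k\ge1$ put
$$\ell_k(\omega)=\Lambda^{k-1}\vee\sup_{A,H}\ \min\big\{F(\Lambda^kV,A):\ \|V-H\|_{L^\infty(A)}\le C_0\big\}. \tag{3.2}$$
The supremum is over all copies $A$ and all heights $H$ of $\omega$ on $A$. The minimum exists by **(HF)** and Ascoli's theorem. The contribution of a fixed $A$ depends on finitely many values of $\omega$, so $\ell_k$ is lower semicontinuous on $X$. Moreover $\ell_k(\tau_z\omega)=\ell_k(\omega)$.

For $x\in B$ let
$$K^\lambda(x)=\{\Lambda^kDv_\omega(x):k\ge1,\ \omega\in X_0,\ \ell_k(\omega)\le\lambda\}\ \cup\bigcup_{k\ge0,\ M\Lambda^k\le\lambda}\{|\xi|\le R\Lambda^k\}.$$
These sets are compact, possibly empty, increasing in $\lambda$ and continuous in $x$. Let $B_j$ be the component of $\{x\in B:\operatorname{dist}(x,S)<1/j\}$ which contains $S\setminus\mathcal A$. The sets $B_j$ decrease to a null set. Define
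$$f(x,\xi)=\frac{|\xi|}{R\Lambda}\vee\inf_{\lambda\ge1}\Big(\lambda\vee j\operatorname{dist}\big(\hat\xi,\operatorname{co}\hat K^\lambda(x)\big)\Big)\qquad\text{for }x\in B_j\setminus B_{j+1}. \tag{3.3}$$
Put $f=|\xi|/(R\Lambda)$ elsewhere in $Q$, and extend $f$ periodically.

The infimum in (3.3) is a level sum in the sense of Volle [18]. It is $j$-Lipschitz in $\hat\xi$ and upper semicontinuous in $x$. Its strict sublevel sets in $\hat\xi$ are increasing unions of convex sets. So $f$ is Carathéodory and polyquasiconvex. If $k\ge0$ is the least integer with $|\xi|\le R\Lambda^k$, then $f(x,\xi)\le M\Lambda^k\le M(1+\Lambda|\xi|)$. Thus **(Hp)** holds.

Fix $y_0\in\Omega$ and $c_0>0$ such that $c_0(\Omega-y_0)$ contains $\{|x|\le2\sqrt n\}$. For small $\varepsilon$ put
$$A=\Omega/\varepsilon,\qquad A^\pm=x^\pm+r^\pm\Omega,\qquad r^\pm=\varepsilon^{-1}\pm c_0,\qquad x^\pm=\mp c_0y_0. \tag{3.4}$$
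By convexity, the cells meeting $A^-$ lie in $A$, and the cells meeting $A$ lie in $A^+$.

*Step 2: $F''\le F$.* Let $\lambda=F(u)$ and choose $k\ge1$ with $\Lambda^{k-1}\le\lambda\le\Lambda^k$. Define $U$ on $A^+$ by $U_{x^+,r^+}=u$. Then $\Lambda^{-k}U$ is 1-Lipschitz, so $h=\lfloor\Lambda^{-k}U\rfloor$ is tame. Put $\omega(z)=\tilde h(z+\cdot)-h(z)$ if $z+Q$ meets $A$, and $\omega(z)=*$ otherwise.

If $\omega$ has a height on a copy $A'$, then $A'\subset A^+$ and the height is $\tilde h$, up to a constant. By (2.4), $\Lambda^{-k}U$ is a competitor in (3.2), and $F(U,A')\le F(U,A^+)=\lambda$. Hence $\ell_k(\tau_z\omega)\le\lambda$ for all $z$.

By Remark 2.5, the maps $\Lambda^k(h(z)+v_{\tau_z\omega}(\cdot-z))$ join into a Lipschitz map $U'$ on $A$. It satisfies $f(x,DU')\le\lambda$ a.e., and $|U'-U|$ is bounded independently of $\varepsilon$. Therefore $\varepsilon U'(\cdot/\varepsilon)\to u$ uniformly, and $F''(u)\le\lambda$.

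*Step 3: a dichotomy in one cell.* Let $f(x,DU)<\lambda$ a.e. in $Q$. Suppose first that $\lambda\ge M$. Let $k\ge0$ be the largest integer with $M\Lambda^k\le\lambda$, and put
$$\rho=R\Lambda^k,\qquad\Sigma=\{\Lambda^ls(\omega):\ l>k,\ \omega\in X_0,\ \ell_l(\omega)\le\lambda\}.$$
The set $\Sigma$ is compact and totally disconnected, and $K^\lambda(x)=K_\Sigma(x)\cup\{|\cdot|\le\rho\}$. We claim that the cell is of one of two kinds:

- *soft*: $\operatorname{osc}_{\mathcal A}U\le12\sqrt n\,\rho$;
- *rigid*: $U-\Lambda^lv_\omega$ is constant on $\mathcal A$, for some $l>k$ and $\omega\in X_0$ with $\ell_l(\omega)\le\lambda$.

By (3.3), $\operatorname{dist}(\widehat{DU},\operatorname{co}\hat K^\lambda)\le\lambda/j$ a.e. in $B_j$. Lemma 2.4(b) applies by (3.1). It gives positive numbers $\sigma_j\to0$ such that, a.e. in $B_j$,
$$|DU|\le5\rho+\sigma_j\qquad\text{or}\qquad\operatorname{dist}(DU,K_\Sigma)\le\sigma_j. \tag{3.5}$$
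For large $j$, $U$ is therefore $6\rho$-close to $\Sigma\cup\{0\}$ on $B_j$. By (3.1), Lemma 2.3 applies to the gap $(0,s_0\Lambda^{k+1})$. If $U$ is $6\rho$-close to $\{0\}$ on some $B_j$, the cell is soft by (2.2).

Otherwise $U$ is $6\rho$-close to $\Sigma$ on $B_j$ for all large $j$. The matrices of $K_\Sigma$ have norm at least $\Lambda^{k+1}>12\rho$, so the first option in (3.5) is excluded. Thus $U$ is $\sigma_j$-close to $\Sigma$ on $B_j$. Apply Lemma 2.3 to each of the finitely many gaps of $\Sigma$ longer than $4C_1\sigma_j$. We find that $U$ is $\sigma_j$-close to a portion $\Sigma_j$ of $\Sigma$ with no such gap. Since $\Sigma$ is compact and contains no interval, $\operatorname{diam}\Sigma_j\to0$. Along a subsequence, $\Sigma_j$ converges to a point $\Lambda^ls(\omega)\in\Sigma$. By (2.2), $\operatorname{osc}_{\mathcal A}(U-\Lambda^lv_\omega)=0$, and the cell is rigid.

If $\lambda<M$, put $k=0$. Then $K^\lambda=K_\Sigma$, and the same argument with Lemma 2.4(a) shows that the cell is rigid.

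*Step 4: $F'\ge F$.* Let $u_\varepsilon\to u$ uniformly, with $F_\varepsilon(u_\varepsilon)<\lambda$. Put $U=u_\varepsilon(\varepsilon\,\cdot)/\varepsilon$, and let $H$ be the interpolation of the lattice values of $U$. Since $|DU|\le R\Lambda\lambda$, we have $|H-U|\le\sqrt nR\Lambda\lambda$ on $A^-$.

The cells meeting $A^-$ are connected through common faces, and Step 3 applies to each of them. The colors of $U$ on a soft cell are at most $12\sqrt n\rho<\Lambda^{k+1}$. On a rigid cell they lie in $[\Lambda^l,2\Lambda^l]$ with $l>k$. Hence these cells are all soft or all rigid.

If they are all soft, then $|DH|\le12n\rho$, and so $F(H,A^-)\le M\Lambda^k\le\lambda$.

Suppose they are all rigid, with data $(l_z,\omega_z)$. Comparing colors on common faces and using the injectivity of $\iota$, we get $l_{z+e_i}=l_z$ and $\omega_{z+e_i}=\tau_{e_i}\omega_z$. Thus $l_z=l$ and $\omega_z=\tau_z\omega$ for a single pair $(l,\omega)$, with $\ell_l(\omega)\le\lambda$. Moreover $\Lambda^{-l}H$ is a height of $\omega$ on $A^-$. By (3.2) there is $V$ with $F(V,A^-)\le\lambda$ and $|V-H|\le C_0\Lambda^l\le C_0\Lambda\lambda$.

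In both cases we have a map $V$ with $F(V,A^-)\le\lambda$ and with $|V-U|$ bounded independently of $\varepsilon$. So $V_{x^-,r^-}\to u$ uniformly, and lower semicontinuity gives $F(u)\le\lambda$. $\square$

The supremand (3.3) stores infinitely much information in each cell. For smooth supremands we use finitely many tiles instead, and spread the information over all scales. The constraint to be enforced may depend periodically on the logarithm of the scale.

**(HΦ)** $\Phi:(0,\infty)\times C(Q,\mathbb R^N)\to\mathbb R$ is continuous, and $\Phi(2r,v+b)=\Phi(r,v)$ for all $r>0$, all $v$ and all $b\in\mathbb R^N$.

For $t>0$ put
$$\Phi^t(u)=\sup\{\Phi(tr,u_{x,r}):\ x+rQ\subset\Omega\}.$$
A sequence $\varepsilon\to0$ has *phase* $t$ if $2^{k(\varepsilon)}/\varepsilon\to t$ for suitable integers $k(\varepsilon)$. Every sequence has a subsequence with a phase.

**Theorem 3.3** *Let $n,N\ge2$, assume* **(HΦ)** *and let $\delta>0$. There is $f$ satisfying* **(Hs)** *such that, for every bounded open set $\Omega$, every sequence with phase $t$ and every $u\in W^{1,\infty}(\Omega)$:*

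(a) *if $\Omega$ is convex, $\|Du\|_\infty\le1$ and $\Phi^t(u)\le0$, then $F''(u)\le1$;*

(b) *if $\Phi^t(u)>\delta$, then $F'(u)\ge2$.*

**Proof.** Below, $C$ denotes finitely many constants depending only on $n$ and $N$. Let $C_2$ exceed all of them. By **(HΦ)** and Ascoli's theorem there is an integer $m\ge12$ such that
$$|\Phi(r,v)-\Phi(r',v')|\le\delta/2 \tag{3.6}$$
whenever $v$ and $v'$ are $C_2$-Lipschitz, $\operatorname{osc}_Q(v-v')\le C_2/m$, and $\operatorname{dist}(\log_2(r/r'),\mathbb Z)\le C_2/m$.

Let $Y=\{0,\dots,3m\}^n$. Let $\mathcal D$ be the set of maps $(g,\beta):Y\to(\mathbb Z/7\mathbb Z)^N\times\{0,1\}$ such that $g$ is the reduction of a tame function $h$, necessarily unique up to a constant, and
$$\Phi(l,\tilde h_{0,l})\le\delta/2\quad\text{for every integer }l\in[m,3m]\text{ such that }\beta=1\text{ on }\{0,\dots,l\}^n. \tag{3.7}$$
Let $\mathcal D^*$ be the subset where $\beta(0)=1$. We write $d\to_id'$ if $d(y+e_i)=d'(y)$ whenever $y,y+e_i\in Y$. We write $(g,\beta)\nearrow(g',\beta')$ if $g(0)-2g'(0)\in\{0,1\}^N$ modulo $7$.

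Take the set of tiles of Proposition 2.7. Give the tile $a$ the profile $(\tilde h-h(0))|_Q$, where $h$ is the tame function associated with $d(a)$. Let $f$ be given by Proposition 2.6 with $\vartheta=1/m$.

*Proof of* (a). Use the notation (3.4), and define $U$ on $A^+$ by $U_{x^+,r^+}=u$. Extend each component of $U$ to a 1-Lipschitz function on $\mathbb R^n$. After an integer translation we may suppose that $A^+\subset[1,\infty)^n$. The functions
$$h_k(z)=\lfloor2^{-k}U(2^kz)\rfloor$$
are tame, and $h_k(2z)-2h_{k+1}(z)\in\{0,1\}^N$. Put $\beta_k(z)=1$ if $2^k(z+\frac12\mathbf 1)\in A^+$, and $\beta_k(z)=0$ otherwise. Let $d_k(z)$ be the restriction to $Y$ of $(h_k\bmod7,\beta_k)(z+\cdot)$.

We check (3.7). If $\beta_k=1$ on $z+\{0,\dots,l\}^n$, then $2^k(z+\frac12\mathbf 1+lQ)\subset A^+$ by convexity. This cube corresponds to a cube $x+rQ\subset\Omega$ with $r=2^kl/r^+$. By (2.4), the map $(\tilde h_k)_{z,l}$ is within $C/m$ of $u_{x,r}$. Moreover $\operatorname{dist}(\log_2(tr/l),\mathbb Z)\to0$ as $\varepsilon\to0$, uniformly in $k$ and $l$. Since $\Phi(tr,u_{x,r})\le0$, (3.6) gives (3.7) for small $\varepsilon$.

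So $(d_k)$ is a pyramid, and Proposition 2.7(a) gives a tiling of the cells meeting $A$. By Proposition 2.6(a) and Remark 2.5 we obtain a Lipschitz map $U'$ on $A$ with $f(x,DU')\le1$ a.e. and with $|U'-U|$ bounded independently of $\varepsilon$. Undoing the translation and rescaling, we get $F''(u)\le1$.

*Proof of* (b). Suppose that $F'(u)<2$. Along a subsequence there are $u_\varepsilon\to u$ with $F_\varepsilon(u_\varepsilon)\le2$. Fix a cube $x+rQ\subset\Omega$. We must show that $\Phi(tr,u_{x,r})\le\delta$.

Put $U=u_\varepsilon(\varepsilon\,\cdot)/\varepsilon$, and take a cube $E+Q\subset(x+rQ)/\varepsilon$ of side $L\ge r/\varepsilon-2$. Proposition 2.6(b) gives a tiling of $E$. It also shows that the lattice increments of $U$ are at most $C$, so $u$ is $C$-Lipschitz on $x+rQ$. Proposition 2.7(b) gives $o$ and a pyramid $(d_k)$ with values in $\mathcal D^*$.

Let $g_k(z)$ be the first component of $d_k(z)(0)$. By the relations $\to_i$, the increments of $g_k$ have representatives in $\{-1,0,1\}^N$. Their sum around a lattice square is divisible by $7$, hence zero. Since $E_k$ is a box, $g_k$ is the reduction of a tame function $h_k$ on $E_k$.

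By the relation $\nearrow$, there are $b_k(z)\in\{0,1\}^N$ such that
$$h_k(2z)-2h_{k+1}(z)-b_k(z)\in7\mathbb Z^N\qquad(z\in E_{k+1}).$$
The increments of this function are at most $5$ in each component, so it is constant. Summing over the levels, we obtain
$$\operatorname{osc}_{E_k}\big(h_0(2^k\cdot)-2^kh_k\big)\le\sqrt N\,2^k. \tag{3.8}$$

Choose $k$ with $m+4\le2^{-k}L<2m+8$, and put $l=\lfloor2^{-k}L\rfloor-4\in[m,3m]$. Then $E_k$ contains a set $z+\{0,\dots,l\}^n$. For $y\in\{0,\dots,l\}^n$, the relations $\to_i$ give
$$d_k(z)(y)=d_k(z+y)(0)=(g_k(z+y),1).$$
By (3.7),
$$\Phi\big(l,(\tilde h_k)_{z,l}\big)\le\delta/2. \tag{3.9}$$

Put $x_\varepsilon=\varepsilon(o+2^kz)$ and $r_\varepsilon=\varepsilon2^kl$. Then $x_\varepsilon+r_\varepsilon Q\subset x+rQ$, and $r_\varepsilon\ge(1-6/m)r$ for small $\varepsilon$. By Proposition 2.6(b), the increments of $U(o+\cdot)-h_0$ on $E_0$ are at most $1/m$. Together with (3.8), this shows that $(u_\varepsilon)_{x_\varepsilon,r_\varepsilon}-(\tilde h_k)_{z,l}$ has oscillation at most $C/m$ on $Q\cap l^{-1}\mathbb Z^n$.

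Now $u_\varepsilon\to u$ uniformly, and both $u_{x,r}$ and $\tilde h_k$ are $C$-Lipschitz. Hence, for small $\varepsilon$,
$$\operatorname{osc}_Q\big(u_{x,r}-(\tilde h_k)_{z,l}\big)\le C/m.$$
Also $2^{k+k(\varepsilon)}l/(tr_\varepsilon)\to1$, so $\operatorname{dist}(\log_2(tr/l),\mathbb Z)\le C/m$. The conclusion follows from (3.6) and (3.9). $\square$

## 4 Examples and Counterexamples

**Example.** Let $\Omega$ be bounded, open and convex. Let $g:\mathbb R^{N\times n}\to\mathbb R$ be any lower semicontinuous function with $c^{-1}|\xi|-c\le g(\xi)\le c(1+|\xi|)$, and put
$$F(u)=\sup_{x+r\Omega\subset\Omega}\ g\Big(\frac1{|r\Omega|}\int_{x+r\Omega}Du\,dy\Big).$$
Each average is continuous under uniform convergence, by the divergence theorem, so $F$ is lower semicontinuous. Property (1.2) and the upper bound are clear. The lower bound follows from Lebesgue's theorem. By Theorem 3.1, $F$ is the homogenized limit of a periodic polyquasiconvex supremand.

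On the map $x\mapsto\xi x$ its value is $g(\xi)$. Thus homogenization imposes no convexity on the energy of affine maps, not even along rank-one lines.

This example also shows that $f$ cannot always be taken continuous in Theorem 3.1. If $f$ is continuous, adding $v-u$ to a recovery sequence for $u$ shows that the limit is continuous for the norm of $W^{1,\infty}$. This fails when $g$ is discontinuous.

**Counterexample 1.** We now show that the homogenized limit may not exist.

**Theorem 4.1** *Let $n,N\ge2$. There is $f$ satisfying* **(Hs)** *such that, on every nonempty bounded open set $\Omega\subset\mathbb R^n$:*

(a) *$F_\varepsilon$ does not Γ-converge as $\varepsilon\to0$, not even along $\varepsilon=1/j$, $j\in\mathbb N$;*

(b) *no Γ-limit of $F_\varepsilon$ along a sequence $\varepsilon\to0$ has the form $\operatorname{ess\,sup}_\Omega g(x,Du)$.*

*The same is true of every Borel function $\tilde f$ with $|\tilde f-f|\le1/3$.*

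**Proof.** Put $\theta(r)=\cos^2(\pi\log_2r)$ and $\gamma(s)=4s^{-1}\sin^2(s/4)$. The function $\gamma$ is analytic on $(0,\infty)$, is at most $1$, and tends to $0$ at both ends. So it has finitely many maximum points; let $s_*$ be one of them. Since $\theta=1$ only at the powers of $2$, there is $\tau>0$ such that
$$\mu:=\max_{s>0}\theta(\tau s)\gamma(s)<\gamma(s_*).$$
Let $f$ be given by Theorem 3.3 with
$$\Phi(r,v)=\theta(r)\,\big|v^1(0)-2v^1(e_1/2)+v^1(e_1)\big|-\mu,\qquad\delta=\frac{\gamma(s_*)-\mu}2 .$$

Consider $u(x)=\ell\sin(x_1/\ell)\,\mathbf e$. We have $|Du|\le1$ and
$$\Phi(tr,u_{x,r})=\theta(tr)\,\gamma(r/\ell)\,\Big|\sin\frac{x_1+r/2}\ell\Big|-\mu .$$
Fix $\ell>0$ so small that $\Omega$ contains a cube of side $r=\ell s_*$ for which the sine equals $1$.

If $t=\tau/\ell$, the expression above is nonpositive for every cube in $\mathbb R^n$. Apply Theorem 3.3(a) on a ball containing $\Omega$ and restrict to $\Omega$. This gives $F''(u)\le1$ along every sequence with this phase.

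If $t=1/(\ell s_*)$, the chosen cube gives $\Phi^t(u)\ge2\delta$. By Theorem 3.3(b), $F'(u)\ge2$ along every sequence with this phase. Every phase $t$ is attained by $\varepsilon=1/\lfloor2^jt\rfloor$, so (a) follows.

Let $F$ be the Γ-limit along a sequence. Passing to a subsequence, we may suppose that it has a phase $t$. The maps $u^\pm=\pm x_1\mathbf e$ satisfy $\Phi^t(u^\pm)=-\mu$, so $F(u^\pm)\le1$ as above. Let $v=|x_1-b|\,\mathbf e$, where the hyperplane $\{x_1=b\}$ meets $\Omega$. A small cube centered on this hyperplane, with $\theta(tr)=1$, gives $\Phi^t(v)\ge1-\mu>\delta$. Hence $F(v)\ge2$. But $Dv\in\{Du^+,Du^-\}$ a.e., so a supremal functional would satisfy $F(v)\le F(u^+)\vee F(u^-)$. This proves (b).

For $\tilde f$ the bounds $1$ and $2$ become $4/3$ and $5/3$, and the same arguments apply. $\square$

**Remark 4.2** The failure is visible in minimum values. For $u$ as in the proof and small $\rho>0$, the numbers $\inf\{F_\varepsilon(v):\|v-u\|_\infty\le\rho\}$ have lower limit at most $1$ and upper limit at least $3/2$. The function $\sqrt f$ gives a smooth counterexample satisfying **(Hp)**. In contrast, the integrals $\int_\Omega f^p(x/\varepsilon,Du)\,dx$ homogenize for every $1\le p<\infty$, since $f^p$ has standard growth [4, 14].

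**Counterexample 2.** Periodic correctors, even of arbitrarily large period, may miss the effective energy. By Berger's theorem [3] there is a finite set of tiles which tiles $\mathbb Z^2$ but has no periodic tiling. For $n>2$, give the remaining faces the color $0$. Apply Proposition 2.6 with all profiles equal to $0$.

A tiling of $\mathbb Z^n$ gives, by Remark 2.5, a bounded Lipschitz map $U$ with $f(x,DU)\le1$ a.e. On the other hand, a $j\mathbb Z^n$-periodic map $\varphi$ with $f(x,D\varphi)\le2$ a.e. would give a periodic tiling. Therefore, along every sequence,
$$F''(0)\le1<2\le\inf_{j\in\mathbb N}\ \inf\big\{\operatorname{ess\,sup}f(x,D\varphi):\ \varphi\text{ Lipschitz and }j\mathbb Z^n\text{-periodic}\big\}.$$

The same map $U$ shows that the homogenized integrands of all the powers $(\sqrt f)^p$, $p>1$, are at most $1$ at $\xi=0$. So the identification of their $L^p$ limit with a multi-cell supremal formula, stated for general supremands in Lemma 3.2 of the arXiv version of [12], needs a further assumption. In the proof given there, the period of the corrector may depend on $p$.
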